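\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Hierarchical Bayesian Persuasion with Many Cases:\\Getting Past a Biased Vice President}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A chain of command can fail to pass on any information even though everyone in it would gain from some. We ask whether this failure survives when the chain handles many independent cases at once. Each case has a state in $[0,1]$ and calls for a decision on whether to intervene. Payoffs add across cases, and every agent's gain from intervening is affine and nondecreasing in the state. We construct a joint report that benefits everyone and that no intermediary wants to garble, whatever their order, provided all thresholds for intervening lie below a cutoff given by a bin-packing problem. If the last intermediary simply maximizes the number of interventions, this cutoff becomes exact as the prior mean goes to zero. For a decision maker with threshold $\theta\le 1/30$, its limit is $\theta\ln\frac{1-\theta}{\theta}+\frac{\theta}{1-\theta}$, compared with $\theta$ for a single case. Suppose, in addition, that states are binary, the first sender shares the decision maker's preferences, and nobody is more cautious than he is. Then batching cuts his loss from the entire value of information to a fraction $(1+o(1))/\ln(1/\theta)$ of it, and no further, as first the prior and then $\theta$ go to zero.

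\section{Introduction}

An auditor examines the accounts of a firm, and the CEO decides which of them to investigate. The auditor's findings travel up the hierarchy and reach the CEO through a vice president who gains from every investigation. Whatever she is told about an account, the vice president dilutes it until the CEO is barely willing to act. An auditor who is more cautious than the CEO would rather have no investigation than one on such weak evidence, so she reports nothing. This is the inefficiency found by Mahzoon \cite{M}, whose remedy is to appoint a new vice president.

An auditor, however, examines many accounts. Suppose they are statistically independent and have nothing to do with each other in anyone's payoff. Can she get past the sitting vice president just by reporting on them together? If so, how strong can the evidence that reaches the CEO be?

Without intermediaries, such batching is worthless. With them, two cases can already make a difference. Suppose each account is fraudulent with probability $0.3$, the CEO investigates at a belief of $0.4$, and the auditor wants an investigation only above $0.45$. With one account, she is silent. With two, she can name the worse of them, tossing a coin if they are alike. The named account is fraudulent with probability $0.51$ and the other with probability $0.09$. However the vice president garbles this report, the two beliefs add up to $0.6$. She can never obtain two investigations, so she passes the report on, and all three agents gain.

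We determine how far this idea goes. Call the average state of the cases that are acted upon the \textit{precision} of a report. Let $\theta$ be the CEO's threshold and, for the moment, let fraud be very rare. If the auditor names one account, she cannot make the belief much higher than $2\theta$, or the vice president would pool two messages and obtain two investigations. The auditor does better by naming a group of accounts with evidence of \textit{unequal} strength. Pooling then brings in the strong cases of a second group only at the expense of the weak cases of the first. Let $w(\alpha)$ be the fraction of a group that is still investigated when its message has weight $\alpha$ in a pool. The vice president is deterred when $\sum_b w(\alpha_b)\le 1$ for all weights that sum to at most one. This is the dual constraint of the bin-packing problem, and maximizing precision subject to it defines a number $\Phi(\theta)$.

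Proposition 1 computes $\Phi(\theta)$ for $\theta\ge 1/3$ and for $\theta\le 1/30$. For small $\theta$ it is about $\theta\ln(1/\theta)$, and the best evidence follows Zipf's law: apart from the two ends of the list, the belief in the $d$-th strongest case is proportional to $1/d$. Proposition 2 constructs the corresponding reports for every prior and shows that they pass through any number of intermediaries in any order, as long as each intermediary has nondecreasing payoffs and prefers the report to silence. Proposition 3 is a converse for a vice president who maximizes the number of interventions. It covers all reports on any number of cases, and it matches the construction as the prior mean goes to zero. For instance, with a prior of $0.01$ and $\theta=0.4$, batching restores communication if the auditor's threshold is below $0.826$ and fails if it is above $0.839$. At a fixed prior the two bounds need not meet, but the construction is still optimal in the limit among reports that treat cases evenly and flag each of them rarely. Finally, Proposition 4 finds the asymptotic share of the value of information that batching recovers when states are binary, the auditor agrees with the CEO, and no intermediary is more cautious than they are.

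\textbf{Related Literature}. The model extends Bayesian persuasion \cite{KG} to a chain of garbling intermediaries, as in Mahzoon \cite{M} and Arieli, Babichenko and Sandomirskiy \cite{ABS}. Both papers describe the equilibrium by a recursion, which we take as our starting point. For one intermediary the recursion reduces to the condition that no pooling of messages is profitable, due to Lipnowski, Mathevet and Wei \cite{LMW} and called affine domination in \cite{ABS}. Our Lemma 1 restates the necessity of that condition. In \cite{M} and \cite{ABS}, communication is improved by adding an intermediary. We keep the hierarchy fixed and vary the number of independent cases, which to our knowledge has not been studied.

The idea that linking decisions relaxes incentive constraints is due to Jackson and Sonnenschein \cite{JS}, and the ranking in our opening example is the comparative message of Chakraborty and Harbaugh \cite{CH07}; see also \cite{CH10}. Under cheap talk, an agent who only counts interventions is disciplined once all messages yield the same count. Our intermediaries can commit, so every \textit{mixture} of messages must also yield no more than that count. This requirement is what leads to unequal evidence and to bin packing. Le Treust and Tomala \cite{LT} batch independent persuasion problems in order to use an exogenous noisy channel. Here the noise is chosen by a player who has seen the code.

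Dual feasible functions are a standard tool in bin packing \cite{L,FS}, and the reduction to superadditive ones is known \cite{CN}. To evaluate $\Phi$ we use a theorem of Wang and Wang \cite{WW}. The indifference behind Zipf's law is that of a seller facing unit-elastic demand, as in \cite{RS}. Lemma 4 is a weak-type estimate on a tree, in the spirit of \cite{RT}.

Sections 2 and 3 describe the game and its equilibria. Section 4 contains the construction and its converse, section 5 turns to welfare, and section 6 concludes. The longer proofs are in the appendices.

\section{Model}

There are players $1,\ldots,n$ (she), with $n\ge2$, a receiver $R$ (he), and $N$ cases. The states $\omega_1,\ldots,\omega_N$ are independent draws from a distribution $F$ on $[0,1]$ that has mean $p$ and has $1$ in its support. This includes the binary and the uniform priors of \cite{M}.

In each case $j$ the receiver intervenes ($a_j=1$) or does not ($a_j=0$). Agent $i$ receives $\sum_j a_ju_i(\omega_j)$. For the receiver, $u_R(\omega)=\omega-\theta$ with $p<\theta<1$, so he does nothing unless he is informed. Each player has either $u_i(\omega)=\omega-\theta_i$ for some real threshold $\theta_i$, or $u_i\equiv1$. In the latter case we call her a \textit{pure extremist} and set $\theta_i=-\infty$. Payoffs that decrease in the state, such as those of the contrarians in \cite{M}, are excluded. The threshold of the most cautious player is
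$$\theta^*=\max_{1\le i\le n}\theta_i.$$

Player 1 commits to a \textit{report}, that is, an experiment on $(\omega_1,\ldots,\omega_N)$ with finitely many signals. Players $2,\ldots,n$ in turn observe the earlier commitments and commit to a garbling of the signal they will receive, again with finitely many values. The receiver observes all commitments and the last signal. If $q\in[0,1]^N$ is his vector of posterior means, he intervenes in case $j$ when $q_j>\theta$ and does not when $q_j<\theta$.

\textbf{Assumption 1}: When $q_j=\theta$, the receiver intervenes if and only if $u_n(\theta)\ge0$.

\textbf{Assumption 2}: An intermediary garbles only if she strictly gains by doing so.

The first assumption resolves the receiver's ties in favor of the last player, as in \cite{M}. The second is the refinement of \cite{ABS} and plays the role of Assumption 2 in \cite{M}.

\section{Equilibrium}

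Suppose the report $\pi$ reaches the receiver unchanged. Its \textit{volume} is $C(\pi)=\E\sum_ja_j$. If $C(\pi)>0$, its \textit{precision} is $Q(\pi)=\E\sum_ja_j\omega_j/C(\pi)$, and agent $i$'s expected payoff is
\begin{equation}\label{pay}
U_i(\pi)=C(\pi)\,u_i(Q(\pi)).
\end{equation}
A report with volume zero is \textit{silent} and gives everyone zero.

We use the recursive description of equilibrium in \cite[Section 4]{M} and \cite[Section 4]{ABS}. Let $\Gamma_{n+1}$ be the set of all reports, and for $i=n,\ldots,2$ let
$$\Gamma_i=\{\pi\in\Gamma_{i+1}: U_i(\pi)\ge U_i(\pi')\text{ for every garbling }\pi'\in\Gamma_{i+1}\text{ of }\pi\}.$$
The \textit{equilibrium outcomes} are the maximizers of $U_1$ over $\Gamma_2$, and the \textit{value} of the game is $V_N=\sup_{\Gamma_2}U_1$.\footnote{We do not need the supremum to be attained. Whenever $V_N>0$, silence is not an equilibrium outcome.} The uninformative report belongs to every $\Gamma_i$. Hence $V_N\ge0$, and every report in $\Gamma_2$ gives every intermediary a nonnegative payoff.

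Let $c(q)=\#\{j:q_j\ge\theta\}$.

\textbf{Lemma 1}: Suppose player $n$ is a pure extremist and $\pi\in\Gamma_n$. Let $\alpha_1,\ldots,\alpha_m\ge0$ sum to one. Any posterior mean vectors $q^1,\ldots,q^m$ that occur under $\pi$ satisfy $c(\sum_b\alpha_bq^b)\le\sum_b\alpha_bc(q^b)$. In particular, if they are drawn independently according to $\pi$, then
\begin{equation}\label{mix}
\E\,c\Big(\sum_b\alpha_bq^b\Big)\le C(\pi).
\end{equation}

\textbf{Proof}: For small $\varepsilon>0$, player $n$ can move probability $\varepsilon\alpha_b$ from the signal inducing $q^b$ to one new signal, for all $b$ at once. Her payoff changes by $\varepsilon[c(\sum_b\alpha_bq^b)-\sum_b\alpha_bc(q^b)]$, which cannot be positive. Taking expectations gives (\ref{mix}). \done

For $N=1$, Lemma 1 rules out a posterior above $\theta$, since it could be pooled with a little of a posterior below $\theta$. Every non-silent report in $\Gamma_n$ thus has precision exactly $\theta$. If $\theta^*>\theta$, then (\ref{pay}) shows that the equilibrium is silent. This is an instance of the breakdown in \cite[Proposition 5.b]{M}.

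\textbf{Definition 1. (Tamper-Proof Reports)} A non-silent report is \textit{tamper-proof} if none of its garblings has a higher volume, and none has a higher precision.

Let $\pi$ be tamper-proof with $Q(\pi)\ge\theta^*$. Each $u_i$ is nondecreasing and $u_i(Q(\pi))\ge0$, so by (\ref{pay}) no player prefers any garbling of $\pi$. Therefore $\pi\in\Gamma_2$ for every order of the players.

\section{Tamper-Proof Reports and Bin Packing}

\textbf{Definition 2. (Dual Feasible Functions)} Let $\mathcal D$ be the set of nondecreasing functions $w:[0,1]\to[0,1]$ such that $\sum_bw(\alpha_b)\le1$ for every finite list of nonnegative numbers with $\sum_b\alpha_b\le1$. For $0<t<1$, let
$$\Phi(t)=t+t\sup_{w\in\mathcal D}\int_t^1\frac{w(\alpha)}{\alpha^2}\,d\alpha.$$

The supremum is the dual of the problem of packing items into bins of size one when item sizes have density $\alpha^{-2}$ on $[t,1]$. That density arises from the following identity, valid for any random variable $y\le1$:
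\begin{equation}\label{layer}
\E(y-t)^+=\int_t^1\Pr(y\ge x)\,dx=t\int_t^1\frac{\Pr(\alpha y\ge t)}{\alpha^2}\,d\alpha.
\end{equation}

\textbf{Proposition 1. (Value of the Packing Problem)} The function $\Phi$ is continuous, $\Phi(t)>t$, and
$$\Phi(t)=\begin{cases}
1&\text{if }t\ge1/2,\\[1mm]
\dfrac{1}{2(1-t)}&\text{if }1/3\le t\le1/2,\\[3mm]
t\ln\dfrac{1-t}{t}+\dfrac{t}{1-t}&\text{if }t\le1/30.
\end{cases}$$
The last expression is a lower bound on $\Phi(t)$ for every $t<1/2$.

\textbf{Proof}: See Appendix C. \done

For the rest of this section, put $t=\frac{\theta-p}{1-p}$ and $\rho=\frac p\theta$, and define
$$Q_-=p+(1-p)\Phi(t),\qquad Q_+=\theta+\frac{\rho}{1-e^{-\rho}}\big(\Phi(\theta)-\theta\big).$$
Since $\Phi(t)>t$, we have $Q_->\theta$.

\subsection{When Does Batching Restore Communication?}

\textbf{Proposition 2. (Graded Reports)} For every $x<Q_-$ there are $Q>x$ and $N_0$ such that, for every $N\ge N_0$, some tamper-proof report has precision $Q$ and volume at least $\lfloor N/N_0\rfloor$. The report does not depend on the players or on how the receiver breaks ties.

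In particular, let $\theta^*<Q_-$. For every order of the players and all large $N$, the set $\Gamma_2$ contains a report that every player and the receiver strictly prefer to silence, and $\liminf_N V_N/N>0$.

\textit{Below the cutoff $Q_-$, no arrangement of the hierarchy can stop communication, and player 1's gain grows in proportion to the number of cases.}

\textbf{Proof}: We use two lemmas, proved in Appendix A. The first chooses the strength of the evidence, and the second shows that such evidence can be produced.

\textit{Lemma 2}: Let $t<v<\Phi(t)$. There are numbers $z_1,\ldots,z_k\in(t,1)$ with mean $\bar z>v$ such that:
\begin{enumerate}[label=\alph*.]
\item the function $G(\alpha)=\#\{d:\alpha z_d\ge t\}$ satisfies $G/k\in\mathcal D$;
\item for every $\alpha\in[0,1]$, the numbers $\alpha z_d$ that exceed $t$, if there are any, have mean at most $\bar z$.
\end{enumerate}

\textit{Lemma 3}: Let $z\in[0,1)^k$, and arrange $Bk$ cases in $B$ blocks of size $k$. For all large $B$, there is a report with equally likely signals $s=1,\ldots,B$ under which case $d$ of block $b$ has posterior mean
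\begin{equation}\label{block}
q^s_{b,d}=\begin{cases}p+(1-p)z_d&\text{if }b=s,\\ p-(1-p)z_d/(B-1)&\text{if }b\ne s.\end{cases}
\end{equation}

We may assume $x>\theta$. Apply Lemma 2 with $v=(x-p)/(1-p)$, then Lemma 3, and let $N_0=Bk$. After signal $s$, the receiver intervenes in exactly the $k$ cases of block $s$. The precision is $Q=p+(1-p)\bar z>x$.

After a garbling, each posterior mean vector is a convex combination $\sum_s\alpha_sq^s$. Its entries in block $b$ are $p+(1-p)\beta_bz_d$, where
$$\beta_b=\alpha_b-\frac{1-\alpha_b}{B-1}\le\alpha_b.$$
The receiver intervenes only if $\beta_bz_d\ge t$. By Lemma 2.a, he does so at most $\sum_bG(\alpha_b)\le k$ times. By Lemma 2.b, the cases he acts on in any one block have average posterior mean at most $Q$. Ties do not affect this bound, because they only add cases with posterior mean $\theta<Q$. The report is therefore tamper-proof.

For $N\ge N_0$, use independent copies of this report on $\lfloor N/N_0\rfloor$ disjoint batches and say nothing about the remaining cases. After any garbling, the posterior means within each batch are again a convex combination of the vectors $q^s$, and those of the remaining cases equal $p$. So this report is tamper-proof as well. The second claim follows from (\ref{pay}) by taking $x=\max(\theta,\theta^*)$. \done

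To see the construction at work, let $\theta=0.4$ and let $p$ be negligible. Each block has two cases, one with a belief close to $1$ and one with a belief just below $2/3$. Keeping both takes weight more than $0.6$ in a pool, and keeping the stronger one takes weight at least $0.4$. No pool yields three interventions, and the precision is close to $\Phi(0.4)=5/6$.

\subsection{Can Player 1 Do Better?}

\textbf{Proposition 3. (Limits of Batching)} Suppose player $n$ is a pure extremist.
\begin{enumerate}[label=\alph*.]
\item For every $N$, every non-silent $\pi\in\Gamma_n$ has $Q(\pi)\le Q_+$.
\item For every $\varepsilon>0$ there is $\delta_0>0$, depending only on $p$, $\theta$ and $\varepsilon$, with the following property. If $\pi\in\Gamma_n$ leads to an intervention in every case with the same probability $\delta\in(0,\delta_0]$, then $Q(\pi)\le Q_-+\varepsilon$.
\end{enumerate}

\textit{No way of linking the cases gets precision above $Q_+$ past the vice president. Among reports that flag all cases equally and rarely, the limit is exactly $Q_-$.}\footnote{The report (\ref{block}) has $\delta=1/B$, and $B$ can be arbitrarily large.}

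\textbf{Proof}: Part b is proved in Appendix B. For part a, let $g_j(\alpha)=\Pr(\alpha q_j\ge\theta)$. Since $q_j\ge0$ and $\E q_j=p$, Markov's inequality gives $g_j(\alpha)\le\rho\alpha$. Take weights $\alpha_b$ that sum to one and independent draws $q^b$, and write $x_j=\sum_bg_j(\alpha_b)\le\rho$. With $\lambda=(1-e^{-\rho})/\rho$,
$$\Pr\Big(\sum_b\alpha_bq^b_j\ge\theta\Big)\ge1-\prod_b\big(1-g_j(\alpha_b)\big)\ge1-e^{-x_j}\ge\lambda x_j,$$
where the last step uses the concavity of $1-e^{-x}$. Summing over $j$ and applying (\ref{mix}) gives $\lambda\sum_b\sum_jg_j(\alpha_b)\le C(\pi)$. Each $g_j$ is nondecreasing, so the same holds when the weights sum to less than one. Thus $\lambda\sum_jg_j/C(\pi)\in\mathcal D$. By (\ref{layer}),
$$C(\pi)\big(Q(\pi)-\theta\big)=\sum_j\E(q_j-\theta)^+=\theta\int_\theta^1\frac{\sum_jg_j(\alpha)}{\alpha^2}\,d\alpha\le\frac{C(\pi)}{\lambda}\big(\Phi(\theta)-\theta\big),$$
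which is the claim. \done

\textbf{Corollary 1}: Suppose player $n$ is a pure extremist and $\theta^*>\theta$, so that the equilibrium with one case is silent.
\begin{enumerate}[label=\alph*.]
\item If $\theta^*<Q_-$, then $\liminf_NV_N/N>0$.
\item If $\theta^*>Q_+$, then for every $N$, $V_N=0$ and every equilibrium outcome is silent.
\item For fixed $\theta$, both $Q_-$ and $Q_+$ converge to $\Phi(\theta)$ as $p\to0$.
\end{enumerate}

\textit{When intervention is warranted rarely enough, batching restores communication if the most cautious player's threshold is below $\Phi(\theta)$, and fails if it is above.}

\textbf{Proof}: Part a is in Proposition 2. In part b, every non-silent report in $\Gamma_n$ gives the most cautious player a negative payoff. If she is an intermediary, no such report is in $\Gamma_2$. If she is player 1, she strictly prefers silence to all of them. Part c follows from the continuity of $\Phi$. \done

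If $\theta\ge(1+p)/2$, then $Q_-=1$. In that range, batching restores communication for every $\theta^*<1$, whether or not $p$ is small.

\section{How Much of the Loss Is Recovered?}

The reports of Proposition 2 may need very many cases and leave most of them untouched, so the gain per case can be tiny. We now show that a different construction recovers most of the value of information when $p$ and $\theta$ are small.

Let the states be binary, so that full information is worth $Np(1-\theta)$ to the receiver. Suppose $\theta_1=\theta^*=\theta$ and player $n$ is a pure extremist. Then player 1's payoff is also the receiver's. By section 3, $V_1=0$: with one case, the vice president costs him the entire value of information. The share that batching recovers is
$$\sigma(p,\theta)=\sup_N\frac{V_N}{Np(1-\theta)}.$$

\textbf{Proposition 4. (Share Recovered)} Let the states be binary, let $\theta_1=\theta^*=\theta$, and let player $n$ be a pure extremist. As $\theta\to0$, both $\liminf_{p\to0}\sigma(p,\theta)$ and $\limsup_{p\to0}\sigma(p,\theta)$ equal
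$$1-\frac{1+o(1)}{\ln(1/\theta)}.$$

\textit{For cheap interventions against very rare events, the share lost to the vice president vanishes, but only at a logarithmic rate.}

\textbf{Proof}: Write $\Lambda=\ln(1/\theta)$. A non-silent $\pi\in\Gamma_2$ has $C(\pi)Q(\pi)\le Np$. By Proposition 3.a, $U_1(\pi)\le Np(1-\theta/Q_+)$. Hence
$$\limsup_{p\to0}\sigma(p,\theta)\le\frac{1-\theta/\Phi(\theta)}{1-\theta}=1-\frac{1+o(1)}{\Lambda}$$
by Proposition 1.

For the lower bound we let the groups overlap, so that every case can appear with every strength of evidence. Fix an integer $k\ge1$ and numbers $L\ge1$ and $\eta\in(0,1)$. Define
$$r=\Big\lceil L+\frac L\eta+\frac{k}{1-\eta}\Big\rceil,\qquad z_d=\begin{cases}\min(L,k/d)&\text{if }1\le d\le k,\\1&\text{if }k<d\le r,\end{cases}\qquad Z=\sum_{d=1}^rz_d.$$
Finite $r$-regular graphs of arbitrarily large girth exist \cite{ES}. Passing to the bipartite double cover, we obtain an $r$-regular bipartite graph of girth greater than $2(r+1)$, with, say, $N_0$ vertices on each side. Disjoint copies give such a graph with $N$ vertices on each side for every multiple $N$ of $N_0$. Call the two sides signals and cases. By K\"onig's theorem, the edges can be colored $1,\ldots,r$ so that each vertex meets each color once. Put $z_{sj}=z_d$ if the edge $sj$ has color $d$, and $z_{sj}=0$ if there is no such edge. The next lemma is proved in Appendix A.

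\textit{Lemma 4}: For every probability vector $\alpha$ on the signals, at most $r$ cases satisfy $\sum_s\alpha_sz_{sj}\ge1$.

Suppose $\theta Z<1$, and let $N$ be the smallest multiple of $N_0$ with $1-(1-p)^N\ge\theta Z$. Player 1 first draws a case $J$. With probability $\xi$, she draws it uniformly from the cases in state $1$, or from all cases if there are none. With probability $1-\xi$, she draws it uniformly from all cases. She then sends signal $s$ with probability $z_{sJ}/Z$.

By symmetry, $J$ is uniform. Given $J$, case $J$ has posterior mean $h=\xi(1-(1-p)^N)+(1-\xi)p$, and all other cases have a common posterior mean $\ell\in[0,p]$. Since $\sum_jz_{sj}=Z$, we have $\Pr(J=j\mid s)=z_{sj}/Z$, and so $q^s_j=\ell+(h-\ell)z_{sj}/Z$. The number $\ell+(h-\ell)/Z$ equals $p$ at $\xi=0$ and is at least $h/Z\ge\theta$ at $\xi=1$. Choose $\xi$ to make it equal to $\theta$. Then
$$q^s_j=\ell+(\theta-\ell)z_{sj}.$$

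By Assumption 1, every signal leads to exactly $r$ interventions. By Lemma 4, no garbling raises the volume $C$. No garbling raises $U_R$ either, by Jensen's inequality. Each intermediary's payoff is $C$ or $U_R+(\theta-\theta_i)C$ with $\theta_i\le\theta$, so the report is in $\Gamma_2$. It gives player 1 the payoff $(\theta-\ell)(Z-r)\ge(\theta-p)(Z-r)$. As $p\to0$, we have $Np\to-\ln(1-\theta Z)\le\theta Z/(1-\theta Z)$. Therefore
$$\liminf_{p\to0}\sigma(p,\theta)\ge\Big(1-\frac rZ\Big)(1-\theta Z).$$

For small $\theta$, take $k=\lfloor1/(\theta\Lambda^3)\rfloor$, $L=k/\Lambda^2$ and $\eta=1/\Lambda$. Then $r=k(1+O(1/\Lambda))$ and $Z=k(\ln L+O(1))=k\Lambda(1+o(1))$. Thus $\theta Z=O(\Lambda^{-2})$ and $r/Z=(1+o(1))/\Lambda$, as required. \done

\section{Conclusion}

Independent decisions that a single sender could treat separately become linked once her report has to pass through a hierarchy. By attaching weak cases to strong ones, she makes every attempt to gain further interventions cost at least as many as it brings. Against a vice president who maximizes interventions, and for rare events, this replaces the cutoff $\theta$ of the one-case game by the bin-packing value $\Phi(\theta)$. Below it, communication can be restored without a new appointment. Above it, no amount of batching helps.

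We have not determined the exact cutoff at a fixed prior with $\theta<(1+p)/2$, where reports that flag many cases can beat $Q_-$.\footnote{As $\theta\downarrow p$, we have $Q_-\to p$, while naming the worse of two binary cases has precision $2p-p^2$.} Our converse also requires the extremist to speak directly to the receiver. The cutoff for other positions of the extremist, and for hierarchies that include contrarians, remains open.

\section{Appendix A: Construction of the Reports}

\textbf{Proof of Lemma 2}: Choose $w\in\mathcal D$ with $t+t\int_t^1w(\alpha)\alpha^{-2}d\alpha>v$. We may set $w=0$ on $[0,t]$. For an integer $K>1/t$, define
$$H(\alpha)=\max\Big\{\sum_b\lfloor Kw(n_b/K)\rfloor:\ n_b\text{ positive integers},\ \sum_bn_b\le K\alpha\Big\},$$
where the empty sum is zero. This is an integer-valued, nondecreasing, right-continuous step function on $[0,1]$ that vanishes on $[0,t]$. Joining two lists shows that it is superadditive. Also $H(1)\le K$ because $w\in\mathcal D$, and $H(\alpha)\ge Kw(\alpha-1/K)-1$ on $[t,1]$. Since $w$ is continuous almost everywhere, we can fix $K$ so large that
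\begin{equation}\label{H}
t+\frac tK\int_t^1\frac{H(\alpha)}{\alpha^2}\,d\alpha>v.
\end{equation}
In particular, $H(1)>0$. For each jump of $H$, at $\alpha$ say, list the number $t/\alpha$ as many times as the height of the jump. This gives $H(1)$ numbers $y_d\in[t,1)$ with $H(\alpha)=\#\{d:\alpha y_d\ge t\}$. By (\ref{layer}), (\ref{H}) and $H(1)\le K$, their mean exceeds $v$.

We now rescale to obtain part b. Let $\mu(\alpha)$ be the mean of those numbers $\alpha y_d$ that exceed $t$, and let $\mu(\alpha)=0$ if there are none. Dropping entries equal to $t$ cannot lower the mean, so $\mu(1)>v$. The points $t/y_d$ cut $(0,1]$ into finitely many intervals $(\alpha',\alpha'']$, on each of which $\mu$ is continuous and nondecreasing. Take the first interval on which $\mu$ exceeds $v$ somewhere, and choose $\alpha^*$ in its interior with $\mu(\alpha^*)>v$. Then $\mu(\alpha)\le\mu(\alpha^*)$ for all $\alpha\le\alpha^*$, and no $\alpha^*y_d$ equals $t$.

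Let $z_1,\ldots,z_k$ be the numbers $\alpha^*y_d$ that exceed $t$. Their mean is $\mu(\alpha^*)>v$, and part b holds by the choice of $\alpha^*$. Moreover, $G(\alpha)=H(\alpha^*\alpha)$ and $k=H(\alpha^*)$. Part a follows because $H$ is superadditive and nondecreasing. \done

\textbf{Proof of Lemma 3}: Consider reports that name one block and are symmetric under permutations of the blocks. Their signals are equally likely. By symmetry and the law of iterated expectations, their posterior means have the form (\ref{block}) for some $z\in\mathbb R^k$. Since the signal probabilities are fixed, $z$ is an affine function of the report. The set $\mathcal Z_B$ of attainable vectors is therefore convex, and it contains $0$.

For a nonempty $I\subseteq\{1,\ldots,k\}$, consider naming the block that maximizes $\min_{d\in I}\omega_{b,d}$, with ties broken uniformly. This reveals nothing about positions outside $I$ and treats the positions in $I$ alike. So it attains $\zeta_{I,B}\mathbf 1_I$ for some number $\zeta_{I,B}$. Because $1$ is in the support of $F$, $\zeta_{I,B}\to1$ as $B\to\infty$. For any $\zeta\in(0,1)$ and all large $B$, the set $\mathcal Z_B$ thus contains every vertex of the cube $[0,\zeta]^k$, and hence the whole cube. \done

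\textbf{Proof of Lemma 4}: Suppose a set $T$ of $r+1$ cases satisfies the inequality. The edges that meet $T$ form a forest, since a cycle among them would have length at most $2(r+1)$. Let $s_0$ be a signal of largest weight in this forest. We have $\alpha_{s_0}<1$, because $s_0$ has only $r$ neighbors. Root every component at a signal, with $s_0$ as one of the roots.

Each $j\in T$ has a parent signal $s(j)$. Let $e_j$ be the sum of $\alpha_sz_{sj}$ over its children $s$, so that
$$\alpha_{s(j)}z_{s(j)j}+e_j\ge1.$$
A signal has at most one parent, and $s_0$ has none. Hence $\sum_{j\in T}e_j\le L(1-\alpha_{s_0})$. We count the cases of $T$ in three groups.
\begin{enumerate}
\item If the edge from $j$ to its parent has color greater than $k$, then $e_j\ge1-\alpha_{s(j)}\ge1-\alpha_{s_0}$. There are at most $L$ such cases.
\item At most $L/\eta$ cases have $e_j\ge\eta$.
\item For any other $j$, the edge to its parent has a color $d\le k$ with $\alpha_{s(j)}k/d>1-\eta$. The edges at a signal $s$ have distinct colors, so $s$ is the parent of at most $\alpha_sk/(1-\eta)$ such cases. There are at most $k/(1-\eta)$ of them in total.
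\end{enumerate}
Thus $|T|\le L+L/\eta+k/(1-\eta)\le r$, a contradiction. \done

\section{Appendix B: Proof of Proposition 3.b}

Replace the signal by the set $S$ of cases in which the receiver intervenes. Given $S$, the posterior mean is at least $\theta$ on $S$ and below $\theta$ elsewhere. The actions, volume and precision are therefore unchanged. The new report is still in $\Gamma_n$, since its garblings are garblings of the old one. So we may assume that the signal is $S$.

Let $\mathsf h(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$. The entropy of $S$ is at most $N\mathsf h(\delta)$. By Pinsker's inequality and the independence of the states, the mutual informations satisfy
$$2\sum_j\E(q_j-p)^2\le\sum_jI(\omega_j;S)\le I(\omega_1,\ldots,\omega_N;S)\le N\mathsf h(\delta).$$
Put $y_j=(q_j-p)/(1-p)\le1$, so that $j\in S$ exactly when $y_j\ge t$. Fix $\eta\in(0,1-t)$ and let $\varepsilon_j=\Pr(y_j\notin[-\eta,t))$. By Chebyshev's inequality,
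$$\frac1{Nt^2}\sum_j\varepsilon_j\le\gamma,\qquad\text{where}\quad\gamma=\frac1{t^2}\Big(\delta+\frac{\mathsf h(\delta)}{2(1-p)^2\eta^2}\Big).$$

Let $g_j(\alpha)=\Pr(\alpha y_j\ge t+\eta)\le\delta$. We claim that $\sum_jg_j/(N\delta(1+\gamma))$ belongs to $\mathcal D$. Each $g_j$ is nondecreasing and vanishes on $[0,t]$. It is therefore enough to consider weights $\alpha_1,\ldots,\alpha_m\ge t$ that sum to one, and then $m\le1/t$. For independent draws $y^1,\ldots,y^m$, let $A_{jb}$ be the event that $\alpha_by^b_j\ge t+\eta$ and $y^{b'}_j\in[-\eta,t)$ for all $b'\ne b$. For fixed $j$ these events are disjoint, and each implies $\sum_{b'}\alpha_{b'}y_j^{b'}\ge t$. Also $\Pr(A_{jb})\ge g_j(\alpha_b)-m\delta\varepsilon_j$. By (\ref{mix}),
$$N\delta\ge\sum_b\sum_jg_j(\alpha_b)-m^2\delta\sum_j\varepsilon_j\ge\sum_b\sum_jg_j(\alpha_b)-N\delta\gamma,$$
which proves the claim. Applying (\ref{layer}) at $t+\eta$, we get
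$$\frac{Q(\pi)-p}{1-p}\le t+\eta+\frac1{N\delta}\sum_j\E(y_j-t-\eta)^+\le(1+\gamma)\Phi(t+\eta).$$
For fixed $\eta$, we have $\gamma\to0$ as $\delta\to0$, independently of $N$. Since $\Phi$ is continuous, it suffices to choose $\eta$ small and then $\delta_0$ small. \done

\section{Appendix C: Proof of Proposition 1}

Since $0\le w\le1$, the supremum in Definition 2 changes by at most $|1/t-1/t'|$ between $t$ and $t'$. So $\Phi$ is continuous. The same bound on $w$ gives $\Phi\le1$. The indicator of $(1/2,1]$ belongs to $\mathcal D$, which shows that $\Phi(t)>t$ for all $t$ and that $\Phi(t)=1$ for $t\ge1/2$.

Let $t<1/2$. Take either $\varphi(\alpha)=\alpha$ or, if $t\ge1/3$, $\varphi\equiv1/2$. Let $w_\varphi$ equal $0$ on $[0,t]$, $\varphi$ on $(t,1-t)$, and $1$ on $[1-t,1]$. A weight of at least $1-t$ leaves no room for another weight above $t$, and for $t\ge1/3$ at most two weights exceed $t$. Hence $w_\varphi\in\mathcal D$. Integrating shows that the two stated expressions are lower bounds.

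For the upper bounds, let $w\in\mathcal D$ and $e=w-\varphi$. Since $\varphi(\alpha)+\varphi(1-\alpha)=1$, we have $e(1-\alpha)\le-e(\alpha)$. Therefore
\begin{equation}\label{fold}
\int_t^1\frac{w(\alpha)-w_\varphi(\alpha)}{\alpha^2}\,d\alpha\le\int_t^{1/2}e(\alpha)f(\alpha)\,d\alpha,\qquad f(\alpha)=\frac1{\alpha^2}-\frac1{(1-\alpha)^2}.
\end{equation}
On $(0,1/2]$, the function $f$ is nonnegative, decreasing and convex. If $\varphi\equiv1/2$, then $e\le0$ on $[0,1/2]$, which settles the range $1/3\le t<1/2$.

Now let $t\le1/30$ and $\varphi(\alpha)=\alpha$. All integrals below are over $[t,1/2]$, and the mean of a nonnegative function is the mean of the probability density proportional to it. We use the following theorem of \cite{WW}. \textit{Suppose a distribution has a monotone density on its support $[x,x']$, and its mean $\mu$ satisfies $x+(x'-x)/k\le\mu\le x'-(x'-x)/k$. Then there are $k$ random variables with this distribution whose sum is $k\mu$ almost surely.}

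Let $g\ge0$ be nonincreasing on $[t,1/2]$ with mean $1/k$, where $k\ge2$ is an integer and $(k-1)t\le1/2$. Its support is $[t,x']$ for some $x'\le1/2$. The first inequality in the theorem holds because $(k-1)t+x'\le1$. The second holds because the mean is at most the midpoint of the support. The $k$ random variables sum to one, so their values under $e$ sum to at most zero. Hence $\int eg\le0$. By (\ref{fold}), it remains to write $f$ as a nonnegative combination of such functions.

Let
$$M=\int f=\frac1t+\frac1{1-t}-4,\qquad M_1=\int\alpha f=\ln\frac{1-t}t+\frac1{1-t}-2.$$
At $t=1/30$, we have $2<M_1<2.5$. As $t$ falls, $M_1$ rises. The product $tM_1$ falls, because its derivative is $M_1-t^2f(t)\ge M_1-1>0$. Hence $2\le M_1\le1/(12t)$ for all $t\le1/30$. Put $m=\lfloor M/M_1\rfloor$. The mean of $f$ lies in $(\frac1{m+1},\frac1m]$. It is at most $1/2$, so $m\ge2$, and $M\le1/t$ gives $mt\le1/2$.

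Split $f$ into the nonincreasing functions $f_0=(f-f(2t))^+$ and $f_1=\min(f,f(2t))$. The mass of $f_0$ is at least $\int_t^{2t}(\alpha^{-2}-(2t)^{-2})\,d\alpha=1/(4t)$. By convexity, $f_0(\alpha)/(2t-\alpha)$ is nonincreasing on $[t,2t)$. So the mean of $f_0$ is at most that of $(2t-\alpha)^+$, which is $4t/3\le1/(m+1)$. It follows that
$$\int(1-m\alpha)f_0\ge\frac1{4t}\Big(1-\frac{4mt}3\Big)\ge\frac1{12t}\ge M_1>M-mM_1=\int(1-m\alpha)f.$$
Thus $\int(1-m\alpha)f_1<0$, that is, the mean of $f_1$ exceeds $1/m$.

After normalization, $f$ lies on the segment from $f_0$ to $f_1$, along which the mean is affine. It is therefore a convex combination of the two points of the segment with means $1/(m+1)$ and $1/m$. Both are nonincreasing, and both $k=m$ and $k=m+1$ satisfy $k\ge2$ and $(k-1)t\le1/2$. Hence $\int ef\le0$. \done

\end{document}
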